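\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Which Helper Variables Generically Identify the Effect of Treatment on the Treated?
A Classification of Discrete DAG Models with Rich Covariates}
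\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which conditional independence assumptions identify the average treatment effect on the treated (ATT) when assignment may depend on the untreated potential outcome. We give a complete answer for directed acyclic graphs on that outcome, the treatment and observed covariates, when these variables are categorical with a positive law and the covariates have sufficiently many levels. The ATT is identified at almost every parameter value if and only if the graph implies ignorability, contains a shadow variable, or combines a restriction before treatment with a restriction after treatment, in an explicit graphical sense. The third class includes graphs in which every covariate is adjacent to both the treatment and the untreated outcome. In all three classes, maximum likelihood is efficient at almost every parameter value. For every other graph, a second criterion decides whether the identified set is generically finite or always contains an interval. When the treatment has no children, we also allow hidden variables, and show that the implied conditional independences generically identify the ATT only through ignorability or a shadow variable.
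\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Causal inference, endogeneity, generic identifiability, graphical model, shadow variable}

\section{Introduction}\label{sec:intro}

The average treatment effect on the treated (ATT) measures what an intervention did for those who received it. Its only counterfactual ingredient is the mean of the untreated potential outcome $Y_0$ among the treated. That mean is identified if the treatment $T$ is ignorable given covariates \citep{RR83}. In many studies, however, patients are treated because of their prognosis, and $T$ depends on $Y_0$ even after adjustment.

One then looks for helper variables. An instrumental variable is unrelated to $Y_0$ and, on its own, generally gives only bounds \citep{Manski90}. A shadow variable is related to $Y_0$ but independent of $T$ given $Y_0$ and other covariates. Shadow variables were developed for nonignorable missing data \citep{MGH03,DH10,WSK14,Miao24}. \citet{Ghosh23} used one, with a completeness condition, to identify the ATT, and derived an efficient estimator under a parametric assignment model; see also \citet{Park24}. They also pointed out that a shadow variable may be measured after treatment. Each of these designs is a sufficient condition, found separately. An analyst who cannot defend a shadow variable needs to know whether some other conditional independences among $Y_0$, $T$ and the covariates would serve.

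Existing graphical theory does not answer this question. The complete criteria for the ATT in causal diagrams \citep{SP09} and for the full law in missing data graphs \citep{NBS20} require identification at every law in the model. By that standard an edge $Y_0\to T$ always prevents identification \citep{MPT13}, even when there is a shadow variable, because the model includes laws under which that variable is irrelevant. The appropriate notion is generic identification, which allows a null set of exceptions. It has been studied for variables that are never observed \citep{Kruskal77,AMR09}. In that setting, \citet{SV13} characterized local identification in undirected graphs with one binary hidden variable, and \citet{ARSV15} catalogued small directed graphs and asked for general graphical rules. Such results hold at best up to a relabeling of the hidden levels. Our problem is different: relabeling $Y_0$ changes the ATT, and $Y_0$ is seen in one treatment arm.

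We make three contributions. First, Theorem~\ref{th:main} classifies all directed acyclic graphs (DAGs) on $Y_0$, $T$ and observed covariates in which $Y_0$ is not a descendant of $T$. It assumes categorical variables, positive laws, and covariates with sufficiently many levels. Besides ignorability and shadow variables, exactly one further class of graphs generically identifies the ATT. It pairs a restriction before treatment with a restriction on variables that the treatment itself affects. The theorem also divides the remaining graphs into those with a generically finite identified set and those whose identified set always contains an interval. Second, Theorem~\ref{th:hidden} is a converse to the identification result of \citet{Ghosh23} for categorical data. If the treatment affects no covariate, then, whatever the hidden variables, a shadow variable is the only way in which the conditional independences of a graph can replace ignorability. Third, Theorem~\ref{th:est} gives an efficient estimator, at almost every parameter value, for every graph identified by Theorem~\ref{th:main}.

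Section~\ref{sec:prelim} defines the model. Section~\ref{sec:id} states the identification results, and Section~\ref{sec:est} treats estimation. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $T\in\{0,1\}$, let $Y_0,Y_1$ be the potential outcomes, and let $Y=TY_1+(1-T)Y_0$. We observe $(T,Y,\X)$, where $\X$ consists of $d$ covariates measured before or after treatment. Except in Proposition~\ref{prop:iv}, $Y_0$ takes values in a known set $\mathcal Y\subset\mathbb R$ of size $k\ge2$, and each covariate has finitely many levels, at least two. The ATT is
\begin{equation}\label{eq:att}
\Delta=\E(Y_1-Y_0\mid T=1)=\frac{\E(Y)-\E(Y_0)}{\pr(T=1)} .
\end{equation}

Let $G$ be a DAG with vertices $Y_0$, $T$ and the covariates, in which $Y_0$ is not a descendant of $T$. The model consists of all strictly positive laws of $(Y_0,T,\X)$ that factorize according to $G$. Its parameter $\bt\in\Theta$ lists the conditional probability table of each vertex $C$ given its parents $\pa(C)$. No functional form is imposed on any table. The law of the integrable variable $Y_1$ given $(Y_0,T,\X)$ is unrestricted.

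Call $\bt$ and $\bt'$ \emph{equivalent} if they give the same values of
\begin{equation}\label{eq:obs}
\pr(Y_0=y,\X=\x,T=0)\quad\text{and}\quad\pr(\X=\x,T=1)\qquad\text{for all }y,\x .
\end{equation}
Equivalent parameters can produce the same law of $(T,Y,\X)$, since $Y_1$ is unrestricted. The identified set $\mathcal I(\bt)$ therefore consists of the values of \eqref{eq:att} obtained by replacing $\E(Y_0)$ with $\E_{\bt'}(Y_0)$, for $\bt'\in\Theta$ equivalent to $\bt$. We say that $\Delta$ is \emph{generically identified} if $\mathcal I(\bt)$ is a single point for Lebesgue almost every $\bt$. Only the true parameter is required to be generic. Its competitors range over all of $\Theta$.

We first put $G$ in a normal form. As long as some covariate $C$ satisfies $\pa(T)=\pa(C)\cup\{C\}$, reverse the edge $C\to T$. Each reversal gives a DAG with the same set of laws \citep{Chickering95}, and Bayes' rule relates the two parameterizations by a diffeomorphism. The process stops because $\pa(T)$ shrinks. We call the resulting graph \emph{reduced}.

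\section{Identification}\label{sec:id}

\subsection{A Complete Graphical Criterion}

Let $G$ be reduced, and let $\U$ be the set of covariates that are parents of $T$. The \emph{scope} of $Y_0$ is $\pa(Y_0)$. The scope of a child $C$ of $Y_0$ is $(\{C\}\cup\pa(C))\setminus\{Y_0\}$. Thus a scope lists the other arguments of a table that involves $Y_0$. A \emph{triple} consists of three scopes, none of which contains another. A \emph{marker} is a common child of $Y_0$ and $T$, such as a follow-up measurement that reflects both prognosis and treatment. Consider the following conditions.
\begin{itemize}
\item[(I)] \emph{Ignorability}: $Y_0$ is not a parent of $T$.
\item[(S)] \emph{Shadow variable}: some scope does not contain $T$ and is not a subset of $\U$.
\item[(A)] \emph{Restriction before treatment}: $\pa(Y_0)\ne\U$.
\item[(B)] \emph{Restriction after treatment}: either (B1) some marker $M$ has $\U\not\subset\pa(M)$, or (B2) the scopes of three markers form a triple.
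\end{itemize}
When (I) and (S) fail, (A) holds, for example, if $\U$ contains an instrument, meaning a vertex not adjacent to $Y_0$. It also holds if $\U$ contains two nonadjacent vertices, one of which is a child of $Y_0$.

A shadow variable needs at least as many levels as $Y_0$. The other designs also need enough levels. Fix a topological order of $G$, and order the scopes accordingly. Call a covariate \emph{excluded} if it belongs to some scope but not to some later scope.

\begin{assump}\label{as:rich}
Every covariate has at least $k$ levels. Every excluded covariate $V$ has at least $2^dkD_V+3$ levels, where $D_V$ is the product of the numbers of levels of the covariates that are children of $Y_0$ and come after $V$.
\end{assump}

Assumption~\ref{as:rich} can be met in every graph, by choosing the numbers of levels in reverse order.

\begin{Th}\label{th:main}
Let $G$ be reduced and let Assumption~\ref{as:rich} hold.
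\begin{itemize}
\item[(a)] If {\rm(I)} holds, or {\rm(S)} holds, or both {\rm(A)} and {\rm(B)} hold, then $\Delta$ is generically identified.
\item[(b)] If the condition in (a) fails and there is a triple, then $\mathcal I(\bt)$ is finite for almost every $\bt$, and has at least two points for all $\bt$ in a nonempty open set.
\item[(c)] If the condition in (a) fails and there is no triple, then $\mathcal I(\bt)$ contains an open interval around $\Delta$ for every $\bt$.
\end{itemize}
In particular, the condition in (a) is necessary and sufficient for generic identification. Part (c) and the nonuniqueness in (b) do not require Assumption~\ref{as:rich}.
\end{Th}

The criterion does not depend on $k$ and can be checked in polynomial time. In case (a), the proof identifies the whole law of $Y_0$. Table~\ref{tab:ex} gives examples. Rows 2--4 show that a marker and an instrument succeed together, although neither restriction suffices alone. In row 5, every covariate is adjacent to both $Y_0$ and $T$, so there is neither an instrument nor a shadow variable. Row 6 shows why reduction matters: before $W\to T$ is reversed, the graph appears to satisfy (B1).

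\begin{table}[ht]
\centering
\caption{Examples of Theorem~\ref{th:main}. Each graph also has the edge $Y_0\to T$, and edges from $Y_0$ and $T$ to each listed marker.}\label{tab:ex}
\smallskip
{\small
\begin{tabular}{cllll}
\toprule
&Markers&Further edges&After reduction&Case\\
\midrule
1&none&$Z\to Y_0$&(S)&(a)\\
2&none&$V\to T$&(A)&(c)\\
3&$M$&$V\to T$&(A), (B1)&(a)\\
4&$M$&$V\to T$, $V\to Y_0$&(B1)&(c)\\
5&$M$&$V\to Y_0\to W$, $V\to T$, $W\to T$, $W\to M$&(A), (B1)&(a)\\
6&$M$&$V\to W\leftarrow Y_0$, $V\to T$, $W\to T$, $V\to M$&(A)&(c)\\
7&$M_1,M_2,M_3$&none&(B2)&(b)\\
8&$M_1,M_2,M_3$&$V\to T$, $V\to M_j$ for $j=1,2,3$&(A), (B2)&(a)\\
\bottomrule
\end{tabular}}
\end{table}

\begin{Rem}
The roles of (A) and (B) are as follows. Under (B), the treated arm determines the missing probabilities $\pr(Y_0=y,T=1\mid\uu)$ up to a family of linear transformations with few parameters. Adding the observed control probabilities gives a candidate for $\pr(Y_0=y\mid\uu)$. Under (A), this candidate must satisfy a polynomial constraint, and at a generic parameter only the true candidate does.
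\end{Rem}

\subsection{An Explicit Formula for an Instrument and a Marker}

The design in row 3 has a closed form, which extends to continuous variables and to an unmeasured confounder $L$. Row 3 itself is the case $L=Y_0$. In this subsection, $\U$ is any vector of observed covariates.

\begin{prop}\label{prop:iv}
Let $\E|Y_0|<\infty$, let $M$ be observed for the treated, and let $L$ be possibly unobserved. Suppose that
\begin{itemize}
\item[(i)] $V\indep Y_0\mid\U$;
\item[(ii)] $V\indep(M,Y_0)\mid L,\U,T=1$;
\item[(iii)] for $g$ integrable given $T=1$, $\E\{g(L,\U)\mid M,\U,T=1\}=0$ implies $g=0$ almost surely given $T=1$;
\item[(iv)] some bounded $\omega=\omega(V,\U)$ satisfies $\E(\omega\mid\U)=1$ and $\E(\omega\mid M,\U,T=1)=0$.
\end{itemize}
Then $\Delta=\E\{Y-\omega(1-T)Y\}/\pr(T=1)$.
\end{prop}

The weight $\omega$ forms a signed mixture of instrument values in which nobody is treated. The marker certifies that the treated cancel at every value of $L$. Treatment may affect $M$ in any way that preserves (iii), and one may take $M=Y_1$. For that choice the idea is close to that of \citet{HanXu23}, who use variation in a multivalued instrument to carry relations among distributions of $Y_1$ over to $Y_0$. The use of completeness for $L$ follows \citet{MGT18}.

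\begin{example}\label{ex:levels}
In row 3, let $M$ have at least $k$ levels. Then $\Delta$ is generically identified if and only if $V$ has at least $k+1$ levels; see Appendix~\ref{app:iv}. Hence Theorem~\ref{th:main} would be false with only $k$ levels per covariate, although the bound in Assumption~\ref{as:rich} is not sharp. For instance, let $\mathcal Y=\{0,1\}$, and let $\pr(T=1\mid y,v)$, $v=1,2,3$, equal $(0.2,0.3,0.4)$ for $y=0$ and $(0.3,0.6,0.7)$ for $y=1$. Any marker associated with $Y_0$ among the treated reveals the weights $(1.5,1,-1.5)$, which sum to one and annihilate both vectors. Applied to $\pr(Y=1,T=0\mid v)$, they return $\E(Y_0)$.
\end{example}

\subsection{Pre-treatment Covariates and Hidden Variables}

Let $H$ be a DAG on $Y_0$, $T$, the covariates and finitely many categorical hidden variables, and write $\perp_H$ for d-separation in $H$. Let $\mathcal M(H)$ consist of the positive laws of $(Y_0,T,\X)$ that satisfy every d-separation among these variables. The true law is generated by positive tables $\bt$ on $H$, and its competitors range over $\mathcal M(H)$.

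\begin{Th}\label{th:hidden}
Suppose that $T$ has no children in $H$, and that every covariate and hidden variable has at least $k$ levels. Then $\Delta$ is identified in $\mathcal M(H)$ for almost every $\bt$ if and only if there is a set of covariates $\U$ such that either
\begin{itemize}
\item[(i)] $T\perp_H Y_0\mid\U$, or
\item[(ii)] some covariate $Z\notin\U$ satisfies $Z\perp_H T\mid Y_0,\U$ and $Z\not\perp_H Y_0\mid\U$.
\end{itemize}
Otherwise, identification fails for all $\bt$ in a nonempty open set.
\end{Th}

\begin{Rem}
Theorem~\ref{th:hidden} concerns conditional independences only. It does not address the further constraints that hidden variables can impose \citep{Evans18}. Nor does it address assumptions on their numbers of levels or their completeness, on which negative control methods rely \citep{MGT18}. We do not classify graphs that have both hidden variables and children of $T$, or graphs that have both potential outcomes as vertices.
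\end{Rem}

\section{Estimation and Asymptotic Properties}\label{sec:est}

We return to the model of Theorem~\ref{th:main}, with $n$ independent observations. Let $O=(T,\X,(1-T)Y)$, let $q_\bt$ be its probability mass function, and let $m(o)=\E(Y\mid O=o)$. By \eqref{eq:att}, $\Delta=\delta(\bt,m)$, where
\[
\delta(\bt,m)=\frac{\sum_o q_\bt(o)m(o)-\E_\bt(Y_0)}{\pr_\bt(T=1)} .
\]
Let $\wh\bt$ be any maximizer of $\sum_i\log q_\bt(O_i)$ over $\Theta$, let $\wh m(o)$ be the sample mean of $Y$ in cell $o$, and set $\wh\Delta=\delta(\wh\bt,\wh m)$. The parameter $\bt$ need not be identified. In free coordinates for $\Theta$, let $\mathbf S(O)$ be the score at the true value $\bt^0$, let $\mathbf J^+$ be the Moore--Penrose inverse of $\mathbf J=\E(\mathbf S\mathbf S\trans)$, and let $\dot\delta=\partial_\bt\delta(\bt^0,m)$.

\begin{Th}\label{th:est}
Under Assumption~\ref{as:rich} and the condition of Theorem~\ref{th:main}(a), the following holds for almost every $\bt^0$ whenever $\E(Y^2)<\infty$. The maximizer $\wh\bt$ exists with probability tending to one, and
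\[
\sqrt n(\wh\Delta-\Delta)=n^{-1/2}\sum_{i=1}^n\phi_{\rm eff}(O_i,Y_i)+o_p(1),\qquad
\phi_{\rm eff}=\frac{Y-m(O)}{\pr(T=1)}+\dot\delta\trans\mathbf J^+\mathbf S(O).
\]
Moreover, $\phi_{\rm eff}$ is the efficient influence function of $\Delta$.
\end{Th}

This result is pointwise. It gives no uniform guarantee near the exceptional set, where the helper variables are weak.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

List $Y_0$ and its children in the chosen order as $C_0=Y_0,C_1,\dots,C_r$, with scopes $F_0,\dots,F_r$. For $i<j$ we have $C_j\in F_j\setminus F_i$, so a later scope is never contained in an earlier one. Vectors in $\mathbb R^k$ are indexed by $\mathcal Y$. We write $\e_y$ for the unit vectors, $\one$ for the vector of ones, and $\odot$ for the coordinatewise product. Let $\mu$ be the probability vector of $Y_0$. Primed tables and their products refer to a parameter $\bt'$.

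We often use the following observation, which we call \emph{pinning}. Let $V$ be a covariate in $F_i$, fix the other members of $F_i$, and view the table of $C_i$ as a function from the levels of $V$ to $\mathbb R^k$. In the closure $\bar\Theta$, this function can take any prescribed distinct unit vectors at up to $k$ prescribed levels. If $C_i=Y_0$, this holds because unit vectors are probability vectors. If $C_i=V$, make $V$ a suitable injective function of $Y_0$. Otherwise, the entries concerned belong to different conditional distributions and can be chosen freely in $[0,1]$. Recall also that a polynomial that is nonzero somewhere on $\bar\Theta$ is nonzero almost everywhere.

\subsection{Ignorability and shadow variables}\label{app:shadow}

Under (I), $T\indep Y_0\mid\U$, so $\mu$ is identified. Assume from now on that $Y_0\to T$.

Suppose that (S) holds for $F_i$. If $C_i\notin\U\cup\{Y_0\}$, put $Z=C_i$. Otherwise choose $Z\in F_i\setminus\U$, which is then an ancestor of $T$. In both cases $Z$ is not adjacent to $T$. Let $\U^*$ consist of the covariates other than $Z$ that precede the later of $Z$ and $T$. Then $Z\indep T\mid Y_0,\U^*$, and so
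\begin{equation}\label{eq:shadow}
\sum_y\frac{\pr(y,z,\uu^*,T=0)}{\pr(T=0\mid y,\uu^*)}=\pr(z,\uu^*).
\end{equation}
For each $\uu^*$, the observed matrix $\{\pr(y,z,\uu^*,T=0)\}_{y,z}$ is an entrywise product of tables, including that of $C_i$. Pinning that table along $Z$ makes a $k\times k$ submatrix diagonal and nonsingular. The matrix thus has rank $k$ for almost every $\bt$. Then \eqref{eq:shadow} determines $\pr(T=0\mid y,\uu^*)$, and hence $\mu$. This is the argument of \citet{DH10} and \citet{Ghosh23}.

\subsection{Equivalent parameters}

Assume from now on that (S) fails, and write $T=C_s$. Then
\[
F_i\subset\U\quad(i<s),\qquad F_s=\U\cup\{T\},\qquad T\in F_i\quad(i>s).
\]
We call the indices $i<s$ the \emph{lower side} and the indices $i\ge s$ the \emph{upper side}. The markers are $C_{s+1},\dots,C_r$. Let $f_i(\x)\in\mathbb R^k$ be the table of $C_i$, evaluated at $T=1$, and put
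\[
\Phi_j=f_0\odot\cdots\odot f_j,\qquad \alpha=\Phi_{s-1},\qquad\pi=f_s,\qquad\rho=\Phi_s=\alpha\odot\pi .
\]
The vectors $\alpha,\pi,\rho$ depend only on $\uu$. For $j\notin\{0,s\}$, summing $\Phi_j$ over $C_j$ with all other arguments fixed gives $\Phi_{j-1}$.

The tables of vertices other than $C_0,\dots,C_r$ involve only observed variables, so they are identified. Dividing the laws of initial segments of the order by these tables shows that every equivalent $\bt'$ satisfies
\begin{equation}\label{eq:equiv}
\alpha'-\rho'=\alpha-\rho,\qquad\one\trans\Phi_j'=\one\trans\Phi_j\quad(0\le j\le r).
\end{equation}
Conversely, $\bt'$ is equivalent to $\bt$ if $\alpha'-\rho'=\alpha-\rho$ and $\one\trans\Phi'_r=\one\trans\Phi_r$, provided that we leave unchanged the tables of the other vertices and the tables of the markers at $T=0$.

Since $\mu'=\E\{f_0'(\X)\}$, the table $f_0'$ determines $\mu'$. So does $\rho'$, because it gives $\alpha'$ by \eqref{eq:equiv}, and then $f_0'$ by summation.

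\begin{Lem}\label{lem:transfer}
Suppose that $i<j$ and that $F_i\setminus F_j$ contains a covariate. For almost every $\bt$ and every equivalent $\bt'$, there are $k\times k$ matrices $K(\x)$, depending only on the covariates in $F_j\setminus\{C_j\}$, such that $\Phi'_{j-1}=K\Phi_{j-1}$ and $\one\trans K=\one\trans$.
\end{Lem}

\begin{proof}
The hypothesis implies $j\ne s$. Fix the covariates in $F_j\setminus\{C_j\}$. Let the columns of $A$ be the values of $\Phi_{j-1}$ as the covariates outside $F_j$ vary. Let the columns of $B$ be the values of $f_j$ as $C_j$ varies. By pinning $f_i$ and $f_j$, both matrices have rank $k$ for almost every $\bt$. By \eqref{eq:equiv}, $(A')\trans B'=A\trans B$. Hence $B'$ has rank $k$, and multiplication by a right inverse of $B'$ gives $A'=KA$ for some $K$. Finally, $\one\trans KA=\one\trans A'=\one\trans A$, and $A$ has full row rank.
\end{proof}

In this setting, let $i\le b<j$, with $b$ and $j$ on the same side. Put $\mathbf N=(C_{b+1},\dots,C_{j-1})$, which may be empty and does not include $T$. Summing over $\mathbf N$ gives
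\begin{equation}\label{eq:Kbar}
\Phi_b'=\bar K\Phi_b,\qquad
\bar K=\sum_{\mathbf N}K\,\diag(f_{b+1}\odot\cdots\odot f_{j-1}),\qquad
\one\trans\bar K=\one\trans .
\end{equation}

\subsection{A substitution lemma}

The next lemma is a dimension count of the kind used by \citet{Sontag02}. Let $V$ be a covariate that belongs to some scope. For a level $v$, let $\xi_v$ list the entries with $V=v$ of all $f_i$ such that $V\in F_i$. As $\bt$ varies, $\xi_v$ ranges over a relatively open convex polytope $\Xi$, which is the same for every $v$. Let $\eta$ list the entries of the $f_i$ such that $V\notin F_i$.

\begin{Lem}\label{lem:subst}
Let $Q(\lambda,\xi,\eta)$ be a polynomial with $\lambda\in\mathbb R^\nu$, and let $V$ have at least $\nu+2$ levels. For almost every $\bt$, every $\lambda$ that satisfies $Q(\lambda,\xi_v,\eta)=0$ for all $v$ also satisfies $Q(\lambda,\xi,\eta)=0$ for all $\xi\in\bar\Xi$.
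\end{Lem}

\begin{proof}
Fix $\eta$, and let $\Lambda$ be the set of $\lambda$ for which $Q(\lambda,\cdot,\eta)$ does not vanish identically on $\Xi$. The semialgebraic set
\[
\{(\lambda,\xi_1,\dots,\xi_{\nu+1})\in\Lambda\times\Xi^{\nu+1}:Q(\lambda,\xi_v,\eta)=0\text{ for }v\le\nu+1\}
\]
has dimension at most $\nu+(\nu+1)(\dim\Xi-1)<(\nu+1)\dim\Xi$. Its projection on $\Xi^{\nu+1}$ is therefore null. The only equality that can link different $\xi_v$ is the normalization of the table of $V$ itself, and at least one level has been omitted. Thus the linear map $\bt\mapsto(\eta,\xi_1,\dots,\xi_{\nu+1})$ has an open image in the product of the ranges of its components, and it pulls null sets back to null sets. Fubini's theorem finishes the proof.
\end{proof}

We apply Lemma~\ref{lem:subst} to relations derived from \eqref{eq:Kbar}, for a covariate $V\in F_i\setminus F_j$ with $i\le b$. The vector $\lambda$ will consist of one scalar and one row of $K$, the latter evaluated at all values of $\mathbf N$ and at no more than $2^d$ values of the other covariates. Because $K$ does not depend on $V$, the same $\lambda$ serves for all levels $v$. Also $\nu\le2^dkD_V+1$, so Assumption~\ref{as:rich} supplies enough levels. Consequently, \emph{a relation that holds at every level of $V$ remains true, with $\lambda$ held fixed, if we replace a table whose scope contains $V$ by any other table, including one with zeros.} Replacing one of $f_0,\dots,f_b$ leaves $\bar K$ unchanged. Only finitely many polynomials are used, so one null set covers all applications and all $\bt'$.

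\subsection{Triples}

\begin{Lem}\label{lem:triple}
Suppose that there is a triple on one side. Then there is an index $b\notin\{0,s\}$ on that side with the following property. For almost every $\bt$ and every equivalent $\bt'$, we have $\Phi_b'(\x)=\Pi(\x)\Phi_b(\x)$, where each $\Pi(\x)$ is a permutation matrix.
\end{Lem}

\begin{proof}
Among the triples on that side, with indices $a<b<j$, choose one with $b$ smallest and, subject to this, $a$ largest. Either all three scopes contain $T$ or none does, so their differences consist of covariates, and \eqref{eq:Kbar} applies. No row of $\bar K$ vanishes, because $\Phi_b'>0$. We show that each row has only one nonzero entry. Since the columns sum to one, $\bar K$ is then a permutation matrix. Fix a row $y$. Covariates that are not displayed are held at arbitrary fixed values.

\emph{Case 1: there is $V\in(F_a\cap F_b)\setminus F_j$.} Choose $W\in F_a\setminus F_b$, levels $w_1\neq w_2$ of $W$, and levels $z_1\ne z_2$ of $C_b$. The factor $\Phi'_{b-1}$ does not depend on $C_b$, and $f_b'$ does not depend on $W$. Hence, for every $v$,
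\[
\Phi'_{b,y}(v,w_1,z_1)\,\Phi'_{b,y}(v,w_2,z_2)=\Phi'_{b,y}(v,w_1,z_2)\,\Phi'_{b,y}(v,w_2,z_1).
\]
Insert \eqref{eq:Kbar} and apply Lemma~\ref{lem:subst} to $V$. For distinct $y_1,y_2\in\mathcal Y$, pin $f_a(v,w_l)=f_b(v,z_l)=\e_{y_l}$ for $l=1,2$. The right side becomes zero. The other tables remain positive, so
\[
\bar K_{yy_1}(v,w_1,z_1)\,\bar K_{yy_2}(v,w_2,z_2)=0 .
\]
Choose $y_2$ to make the second factor nonzero. Then row $y$ of $\bar K(v,w_1,z_1)$ vanishes outside column $y_2$.

\emph{Case 2: $F_a\cap F_b\subset F_j$.} There are $W\in F_a\setminus(F_b\cup F_j)$ and $V\in F_b\setminus(F_a\cup F_j)$. We claim that $V\notin F_c$ for all $c<b$. Otherwise we may take such a $c$ on the same side as the triple, since $F_c\subset F_s$ for $c<s$. If $F_a$ and $F_c$ are not nested, then $F_a,F_c,F_j$ form a triple with a smaller middle index. If they are nested, then $F_a\subsetneq F_c$, and $F_c,F_b,F_j$ form a triple with a larger first index. Both are impossible.

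Thus $\Phi'_{b-1}$ does not depend on $V$, and $f_b'$ does not depend on $W$. For any $w_1,w_2$ there is therefore $\kappa>0$ with $\Phi'_{b,y}(v,w_1)=\kappa\Phi'_{b,y}(v,w_2)$ for all $v$. Insert \eqref{eq:Kbar}, apply Lemma~\ref{lem:subst} to $V$, and pin $f_b(v)$ to each unit vector in turn. This shows that, for fixed $v$, the nonzero vectors
\[
\psi(w)=\{\bar K_{yl}(v,w)\Phi_{b-1,l}(w)\}_{l\in\mathcal Y}
\]
are positive multiples of one another. Choose $y_1$ with $\psi_{y_1}\ne0$. For each $y_2\ne y_1$ there is a constant $\tilde\kappa$ with $\psi_{y_2}(w)=\tilde\kappa\psi_{y_1}(w)$ for all $w$. Apply Lemma~\ref{lem:subst} to this relation and to $W$, and pin $f_a(w)=\e_{y_2}$. The right side becomes zero, so $\bar K_{yy_2}(v,w)=0$.
\end{proof}

\subsection{Identification under (A) and (B)}

Under (A), every lower scope is a proper subset of $\U$. For $F_0$ this is (A) itself. For $0<i<s$, the equality $F_i=\U$ would give $\pa(T)=\pa(C_i)\cup\{C_i\}$, whereas $G$ is reduced. Hence $\log\alpha'_y$ is a sum of functions, each of which omits a coordinate of $\uu$.

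Form a box by choosing two levels of each coordinate. Call a corner even or odd according to the number of coordinates in which it differs from a given corner. The alternating sum of $\log\alpha'_y$ over the box vanishes, so
\begin{equation}\label{eq:box}
\prod_{\uu\text{ even}}\alpha_y'(\uu)=\prod_{\uu\text{ odd}}\alpha_y'(\uu).
\end{equation}

\emph{Suppose that (B1) holds}, with $M=C_j$ and $V\in\U\setminus F_j$. Use \eqref{eq:Kbar} with $i=b=s$, and fix the covariates outside $\U$ and $\mathbf N$. By \eqref{eq:equiv},
\begin{equation}\label{eq:alpha}
\alpha'=\alpha+(\bar K-I)(\alpha\odot\pi).
\end{equation}
Take a box in the coordinates $\U\setminus\{V\}$, with an arbitrary even corner $c_0$. If $\U=\{V\}$, this box has one even corner and no odd corner. By \eqref{eq:box}, there is a constant $\kappa$ such that
\[
\prod_{c\text{ even}}\alpha_y'(v,c)=\kappa\prod_{c\text{ odd}}\alpha_y'(v,c)\qquad\text{for all }v.
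\]
Insert \eqref{eq:alpha} and apply Lemma~\ref{lem:subst} to $V$. Replace $\pi(v,c)$ by zero for $c\ne c_0$, and $\pi(v,c_0)$ by an arbitrary $p\in[0,1]^k$. All factors other than the one at $c_0$ become positive constants. Hence $\{(\bar K-I)(\alpha\odot p)\}_y$ at $(v,c_0)$ does not depend on $p$. Since $y$, $v$ and $c_0$ were arbitrary, $\bar K=I$. Therefore $\rho'=\rho$ and $\mu'=\mu$.

\emph{Suppose that (B2) holds.} Apply Lemma~\ref{lem:triple} on the upper side, and sum over $C_{s+1},\dots,C_b$, with the other covariates outside $\U$ fixed. This gives \eqref{eq:alpha} with $\bar K$ replaced by
\[
\bar\Pi=\sum_{C_{s+1},\dots,C_b}\Pi\,\diag(f_{s+1}\odot\cdots\odot f_b).
\]
There are finitely many functions $\Pi$. Fix one, and fix all tables except $\pi$. Then $\bar\Pi$ is fixed as well. If row $y$ of $\bar\Pi-I$ is nonzero at some $\uu_0$, take a box with even corner $\uu_0$. Setting $\pi=0$ at its other corners shows that \eqref{eq:box} is a nontrivial polynomial equation in $\pi$. By Fubini's theorem, this possibility occurs only on a null set of $\bt$. Elsewhere $\bar\Pi=I$, and so $\mu'=\mu$. This completes the proof of (a).

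\subsection{Finiteness in (b)}

If (A) fails, then $F_0=\U$ and $s=1$. In a triple that includes $F_0$, we may replace $F_0$ by $F_1=F_0\cup\{T\}$, so there is a triple on the upper side. If (B) fails, every lower scope is contained in every upper scope, so every triple lies on one side. In either case Lemma~\ref{lem:triple} leaves finitely many possibilities for $\Phi_b'$. Summation gives $f_0'$ if $b<s$, and $\rho'$ if $b>s$. Each of these determines $\mu'$.

\subsection{Nonidentification in (b) and (c)}

We first describe a way to change the tables. Let $F_{i_1}\subset\dots\subset F_{i_t}$ be a chain of scopes on one side. Put $\psi_l=f_{i_1}\odot\cdots\odot f_{i_l}$, with $\rho$ in place of $f_s$ if $i_1=s$. For a matrix $R$ close to $I$, replace the first factor by $R\psi_1$, and replace $f_{i_l}$, $l\ge2$, by the coordinatewise ratio $R\psi_l/R\psi_{l-1}$. Each ratio is positive, depends only on $F_{i_l}$, and sums to $\one$ over $C_{i_l}$. It is thus a valid table. The product of the chain becomes $R\psi_t$.

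Suppose that one side has no triple. A finite partially ordered set with no three pairwise incomparable elements is a union of two disjoint chains, one possibly empty \citep{Dilworth50}. For a small vector $h$ with $\one\trans h=0$, apply $R=I+h\one\trans$ to the chain that begins with $F_0$ or $F_s$, and apply $(R\trans)^{-1}=I-\one h\trans$ to the other chain. The latter matrix fixes $\one$, so the first table of the other chain also remains valid. The inner product of the two chain products is unchanged. We obtain two moves.
\begin{itemize}
\item \emph{Lower move}: new lower tables with $f_0'=f_0+h$ and $\one\trans\alpha'=\one\trans\alpha$.
\item \emph{Upper move}: new marker tables at $T=1$ such that $\one\trans\Phi_r'=\one\trans\Phi_r$ when $\rho'=\rho+h\one\trans\rho$.
\end{itemize}
If (B) fails, the upper side has no triple and all its scopes contain $\U$. The upper move is then available, and its $h$ may depend on $\uu$. In each construction below, $\alpha'-\rho'=\alpha-\rho>0$ and $\rho'>0$. Setting $\pi'=\rho'/\alpha'$ therefore gives an equivalent parameter in $\Theta$.

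\emph{Proof of (c).} Both moves are available. If (A) fails, then $\alpha=f_0$ is an unrestricted table given $\U$. Make the upper move with a constant $h$, and set $f_0'=\alpha-\rho+\rho'$. Then $\mu'=\mu+h\,\pr(T=1)$. If (B) fails, make the lower move with a constant $h$, and then the upper move with the vector $(\alpha'-\alpha)/\one\trans\rho$, which tends to zero with $h$. Then $\rho'=\rho+\alpha'-\alpha$ and $\mu'=\mu+h$. In both cases $\mu'$ fills a neighborhood of $\mu$ in the simplex, which proves (c).

\emph{Nonuniqueness in (b).} Let $\Pi$ exchange two levels of $Y_0$. If (A) fails, set $\rho'=\Pi\rho$, $f_i'=\Pi f_i$ for $i>s$, and $f_0'=\alpha-\rho+\Pi\rho$. This changes $\E(Y_0)$ whenever the two levels have different probabilities among the treated.

If (B) fails, first replace every $f_i$ by $\Pi f_i$, which preserves $\one\trans\Phi_r$. Then make the upper move with
\[
h(\uu)=(\Pi-I)(\alpha-\rho)/\one\trans\rho .
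\]
This gives $\alpha'=\Pi\alpha$, $\rho'=\Pi\alpha-(\alpha-\rho)$ and $\mu'=\Pi\mu$. The move requires finitely many strict positivity conditions, all continuous in $\bt$. With the other tables fixed, they hold when $\pi$ is close enough to $\one$. The mean changes whenever the two levels have different probabilities under $\mu$. In both cases we have found a nonempty open set on which $\mathcal I(\bt)$ has at least two points. This subsection has not used Assumption~\ref{as:rich}.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:iv} and Example~\ref{ex:levels}}\label{app:iv}

Put $g(L,\U)=\E(\omega\mid L,\U,T=1)$. By (ii) and (iv), $\E(g\mid M,\U,T=1)=\E(\omega\mid M,\U,T=1)=0$. Hence $g=0$ by (iii), and (ii) gives $\E(\omega TY_0)=0$. By (i) and (iv), $\E(\omega Y_0)=\E(Y_0)$. Subtracting gives $\E(Y_0)=\E\{\omega(1-T)Y\}$, and Proposition~\ref{prop:iv} follows from \eqref{eq:att}.

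For Example~\ref{ex:levels}, use the notation of Appendix~\ref{app:main}. Suppose that $V$ has at least $k+1$ levels. For almost every $\bt$, the constant function and the $k$ functions $v\mapsto\pi_y(v)$ are linearly independent. Choose $a_v$ with $\sum_va_v=1$ and $\sum_va_v\pi(v)=0$. Then $\omega(v)=a_v/\pr(V=v)$ satisfies (iv), which is a property of the observed law. For almost every $\bt$, the observed matrix $\{\pr(V=v,M=z,T=1)\}_{v,z}$ also has rank $k$. Under every equivalent parameter, the table of $M$ at $T=1$ then has rank $k$, so (iii) holds with $L=Y_0$. Proposition~\ref{prop:iv} gives the same $\Delta$ for all such parameters.

Suppose instead that $V$ has at most $k$ levels. For almost every $\bt$, the vectors $\rho(v)$ are linearly independent, so some $\ell$ satisfies $\ell\trans\rho(v)=1$ for all $v$. For small $h$ with $\one\trans h=0$, put $R=I+h\ell\trans$, so that $R\trans\one=\one$. Set $\rho'=R\rho=\rho+h$ and $f_0'=f_0+h$, and multiply the table of $M$ at $T=1$ by $(R\trans)^{-1}$. This gives an equivalent parameter with $\mu'=\mu+h$.\hfill$\square$

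\section{Proof of Theorem~\ref{th:hidden}}

\emph{Sufficiency.} Condition (i) is ignorability. Under (ii), equation \eqref{eq:shadow} holds with $\U^*=\U$ throughout $\mathcal M(H)$. Its matrix is obtained from $\{\pr(y,z,\uu)\}_{y,z}$ by positive rescaling of rows. It thus suffices to find, for each $\uu$, nonnegative tables under which the latter matrix has rank $k$. We use the standard construction along an open path; compare \citet{Meek95}.

Choose a path from $Y_0$ to $Z$ that is open given $\U$ and has the fewest colliders. From each collider, follow a directed path to its first vertex in $\U$. These directed paths are mutually disjoint and meet the chosen path only at their origins, since otherwise rerouting through a first intersection would give an open path with fewer colliders. Together with the chosen path they form a tree. It does not contain $T$, which has no children and is not in $\U$.

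Identify $k$ levels of each vertex in the tree with the integers modulo $k$, so that the levels specified by $\uu$ correspond to zero. Let a vertex with no parent in the tree be uniform on these levels, let a vertex with one such parent copy it, and let a collider be the difference of its two parents in the tree. Let the vertices outside the tree be independent and uniform. Then $\U=\uu$ has positive probability, and given this event $Z=Y_0$ is uniform. The rank is therefore $k$.

\emph{Necessity.} Suppose that neither (i) nor (ii) holds for any $\U$. Write $P(y,\x,t)$ for the true law, let $\sigma$ exchange two levels of $Y_0$, and define
\begin{equation}\label{eq:swap}
P'(y,\x,0)=P(y,\x,0),\qquad P'(y,\x,1)=P(\sigma y,\x,0)+P(\sigma y,\x,1)-P(y,\x,0).
\end{equation}
This preserves \eqref{eq:obs}. It is positive when the entries of $\pr\{T=0\mid\pa(T)\}$ are small enough, and it changes $\E(Y_0)$ when the two levels have different probabilities. Both conditions hold on a nonempty open set of $\bt$. It remains to show that $P'\in\mathcal M(H)$.

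We use the standard properties of d-separation: decomposition, weak union, contraction, composition and weak transitivity \citep[Section~3.3]{Pearl88}. The last says that if $A\perp_HB\mid D$ and $A\perp_HB\mid D\cup\{T\}$, then $A\perp_HT\mid D$ or $B\perp_HT\mid D$. By the first three, it suffices to check separations $A\perp_HB\mid C$ in which $A$ and $B$ are single vertices. A separation that does not involve $Y_0$ holds under $P'$ because the law of $(T,\X)$ is unchanged. One that does not involve $T$ holds because the law of $(Y_0,\X)$ is only relabeled.

Suppose that it involves both, and let $D=C\setminus\{T\}$. After possibly exchanging $A$ and $B$, we have
\begin{equation}\label{eq:sep}
B\perp_H\{A,T\}\mid D .
\end{equation}
This is immediate if $T\in\{A,B\}$. If $T\in C$, then $A\perp_HB\mid D$ because $T$ has no children, and \eqref{eq:sep} follows from weak transitivity and composition. Since (i) fails, $B\ne Y_0$. Put $\U=D\setminus\{Y_0\}$. We claim that
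\begin{equation}\label{eq:sep2}
B\perp_H\{A,T,Y_0\}\mid\U .
\end{equation}
If $A=Y_0$, this is \eqref{eq:sep}. Otherwise $Y_0\in D$, so $B\perp_HT\mid Y_0,\U$. Since (ii) fails, $B\perp_HY_0\mid\U$, and contraction gives \eqref{eq:sep2}.

By \eqref{eq:sep2}, the conditional probabilities of $\{A,T,Y_0\}$ given $(B,\U)$ under $P$ do not depend on $B$. The transformation \eqref{eq:swap} takes fixed linear combinations over $(y,t)$ and preserves the law of $\X$. Hence the same is true under $P'$. Weak union now gives $A\indep B\mid C$ under $P'$.\hfill$\square$

\section{Proof of Theorem~\ref{th:est}}

We use the following facts from \citet[Sections~2.2, 2.8 and 3.3]{BCR98}. Projections of semialgebraic sets are semialgebraic and have no larger dimension. A semialgebraic set has the same dimension as its Zariski closure. An irreducible real algebraic set is a smooth manifold of that dimension outside a proper algebraic subset.

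The set of $\bt$ at which $\E(Y_0)$ is not identified is semialgebraic and, by Theorem~\ref{th:main}, null. Its closure is therefore null. Let $\mathcal V$ be the Zariski closure of $\mathcal Q=\{q_\bt:\bt\in\Theta\}$. It is irreducible, and its dimension is the generic rank of the polynomial map $\bt\mapsto q_\bt$. For almost every $\bt^0$, then, identification holds throughout a neighborhood of $\bt^0$, the point $q_{\bt^0}$ is a smooth point of $\mathcal V$, and the map is a submersion into $\mathcal V$ at $\bt^0$.

Fix such a $\bt^0$. Near $q_{\bt^0}$, the sets $\mathcal Q$, $\bar{\mathcal Q}$ and $\mathcal V$ coincide and have smooth coordinates $\gamma$. The submersion has a smooth local section. By identification along that section, $\E_\bt(Y_0)$ is one smooth function of $\gamma$, for all $\bt\in\Theta$ with $q_\bt$ in this neighborhood.

The maximizer $\wh q$ of the likelihood over the compact set $\bar{\mathcal Q}$ is consistent, because its Kullback--Leibler divergence from the empirical law is at most that of $q_{\bt^0}$. With probability tending to one it lies in the neighborhood above, so $\wh\bt$ exists. The local model is a smooth positive multinomial model with nonsingular information $\mathbf J_\gamma$. Hence $\wh\gamma$ is asymptotically linear with influence function $\mathbf J_\gamma^{-1}\mathbf S_\gamma$ \citep[Theorem~5.39]{vdV98}. The delta method, applied to $(\wh\gamma,\wh m)$, shows that $\wh\Delta$ has influence function
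\[
\{Y-m(O)\}/\pr(T=1)+(\partial_\gamma\delta)\trans\mathbf J_\gamma^{-1}\mathbf S_\gamma(O).
\]
The Jacobian $\Gamma=\partial\gamma/\partial\bt\trans$ has full row rank. We have $\mathbf S=\Gamma\trans\mathbf S_\gamma$, $\dot\delta=\Gamma\trans\partial_\gamma\delta$ and $\Gamma\mathbf J^+\Gamma\trans=\mathbf J_\gamma^{-1}$, so this influence function equals $\phi_{\rm eff}$.

The likelihood factors into $q_\bt$ and the unrestricted law of $Y$ given $(\X,T=1)$. The tangent space is thus the orthogonal sum of the span of $\mathbf S_\gamma$ and the square-integrable functions with mean zero given $O$. Differentiating $\delta$ along each summand shows that $\phi_{\rm eff}$ is a gradient of $\Delta$. It lies in the tangent space, so it is the efficient influence function.\hfill$\square$

\end{document}
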